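# A general elimination theorem for query learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, under the quadratic residuosity assumption, a large family of query types gives no advantage for learning DNF formulas in polynomial time under samplable distributions. The family consists of all queries that can be answered efficiently from the list of zeros of the target. It includes unspecified attribute value (UAV) membership queries, subset queries, counting queries and conditional sampling of zeros. A learner that uses any of them can be converted into one that uses only random examples. Under a subexponential form of the assumption, the same holds for distributions defined by small circuits and conditioning on arbitrarily rare events.

As an application, a polynomial-time exact learner for DNF with UAV membership and equivalence queries would yield a polynomial-time learner for DNF from uniform random examples. The proof constructs a small 3-CNF whose complete list of solutions is indistinguishable from an encoding of a much larger random sample.

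*Keywords:* Query learning; UAV queries; Learning DNF formulas; Samplable distributions; Unique zero-knowledge proofs

## 1. Introduction

Many kinds of queries have been proposed since Angluin [1] introduced query learning, and for each of them one wants to know what it adds to the power of a learner. Balcázar, Castro, Guijarro, Köbler and Lindner [3] gave a single answer for all query types as far as the *number* of queries is concerned. They applied it to UAV queries [4,10,15], which ask whether the target is constant on a subcube, and proved that these save at most a polynomial amount over ordinary queries for DNF formulas. They pointed out that their result leaves open whether UAV queries save *time* [3, Section 5].

For ordinary membership queries the computational question was answered by Angluin and Kharitonov [2]: if one-way functions exist, then membership queries do not help to predict DNF formulas. Their reduction signs every example and makes the target constant on all points without a valid signature. Since the learner cannot forge signatures, its queries are easy to answer. This argument fails for UAV queries. By fixing one variable after another, a learner can find a zero of the target with any feasible prefix, so the teacher forges signatures on request. Counting and conditional sampling queries cause the same problem. The hardness results for DNF in [13,20] concern random examples and do not address it.

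In this paper we prove an elimination theorem that covers these query types simultaneously. We call a teacher *tabular* if it runs in polynomial time when given the list of all zeros of the target. Under the quadratic residuosity assumption, DNF formulas are learnable under samplable distributions with some tabular teacher if and only if they are learnable under these distributions with no teacher (Theorem 13). The teacher may even be designed to cooperate with the learner. No assumption on the hardness of learning is made. The theorem also holds for unions of halfspaces, tree ensembles and networks with one hidden layer.

Our simulated teacher does not tell the truth. It encodes a random sample and pretends that the negative examples in it are *all* the zeros of the target. Typically no small formula has this set of zeros. We show, however, that the list cannot be distinguished from the true list of zeros of a small formula. The learner must therefore still produce a short hypothesis that fits the sample, and such a hypothesis generalizes.

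The cryptographic tools have known origins. Our proof system is a variant of that of Blum, De Santis, Micali and Persiano [7], from whom we take the use of random triples to certify a clause and the tree of keys sharing one reference string. Zero-knowledge proofs that are *unique* are due to Lepinski, Micali and shelat [19], also under quadratic residuosity. We derive seeds along a tree as in [17], and the resulting object is related to simulatable verifiable random functions [12]. Unique signatures were encoded as solutions of formulas in [14] for a different purpose. The contribution here is the simulation of a complete solution set and the elimination theorem that follows from it. We prove all the properties of the proof system that we need.

Section 2 defines the learning models. Section 3 presents the proof system, and Section 4 uses it to build the formulas. Section 5 proves the elimination theorem. Section 6 applies it to exact learning of DNF formulas and states what remains open.

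## 2. A framework for efficient query learning

We follow the notation of [3]. Thus $\|X\|$ is the cardinality of $X$, $B_n$ is the set of Boolean functions on $\{0,1\}^n$, and $m\text{-DNF}_n$ is the class of disjunctions of at most $m$ terms. The *table* $Z(f)$ of $f\in B_n$ is the lexicographically ordered list of all $x$ with $f(x)=0$.

A *protocol* specifies, for every target and query, a nonempty set of admissible answers. Queries and answers are encoded as strings, and hypotheses as circuits. For $\alpha\in\{0,1,\star\}^n$ let $X_\alpha$ be the corresponding subcube. Put $\hat f(\alpha)=b$ if $f$ has the constant value $b$ on $X_\alpha$, and $\hat f(\alpha)={?}$ otherwise. The protocol $MQ_{uav}$ answers $\alpha$ with $\hat f(\alpha)$. The protocol $EQ_{uav}$ answers $h$ with YES if $h=f$, and otherwise with a pair $(\alpha,\hat f(\alpha))$ such that $\hat h(\alpha)\ne\hat f(\alpha)$. Their union is $MEQ_{uav}$. Ordinary equivalence queries are denoted by $EQ$.

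A *concept class* is a family $\mathcal C=(C_{n,m})$ with $C_{n,m}\subseteq C_{n,m+1}\subseteq B_n$, where the members of $C_{n,m}$ have circuits of size $\mathrm{poly}(n,m)$.

**Definition 1.** $\mathcal C$ is *closed* if for all $f\in C_{n,m}$, all $n'\ge n$ and every 3-DNF $g$ on $n'$ variables, the function $f(z_1,\dots,z_n)\vee g(z_1,\dots,z_{n'})$ belongs to $C_{n',\mathrm{poly}(n',m)}$.

**Example 2.** A 3-DNF on $n'$ variables has $O(n'^3)$ distinct terms, so DNF formulas and unions of halfspaces are closed. The same holds for thresholded integer combinations of decision trees or of ReLU units, where $m$ bounds the description length. Indeed, a term of width three is both a small tree and a ReLU unit, and we can add each term of $g$ with a sufficiently large weight.

**Definition 3.** A *sampler* is a circuit $\Delta$ that maps uniformly random bits to $\{0,1\}^n\cup\{\bot\}$ and does not always output $\bot$. Its size includes its inputs. It *defines* the distribution of its output conditioned on being different from $\bot$. A distribution is *$s$-definable* if a sampler of size at most $s$ defines it. It is *$s$-samplable* if, in addition, this sampler never outputs $\bot$.

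$\mathcal C$ is *learnable under samplable (definable) distributions* if some randomized algorithm has the following property for every $f\in C_{n,m}$ and every $s$-samplable ($s$-definable) $D$. Given $n,m,s,\varepsilon$ and independent examples $(x,f(x))$ with $x\sim D$, it runs in time $\mathrm{poly}(n,m,s,1/\varepsilon)$ and, with probability at least $2/3$, outputs a circuit $h$ with $\Pr_D[h(x)\neq f(x)]\le\varepsilon$.

The learner is not given the sampler. Learning under samplable distributions is studied in [5]. Definable distributions include the uniform distribution on the satisfying assignments of any small circuit, however hard these are to find. Learnability *with a teacher* is defined in the same way, with each query answered in one step.

**Definition 4.** A teacher is *tabular* if its answers are produced by a randomized polynomial-time algorithm from $1^n$, the table $Z(f)$, the current query and the previous interaction. A protocol is *tabular* if some tabular teacher answers according to it.

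The table may be exponentially long, so this is a mild requirement.

**Example 5.** $MQ_{uav}$ is tabular, since $\hat f(\alpha)$ is determined by $\|Z(f)\cap X_\alpha\|$. A scan of the table also gives:

- answers to Angluin's subset and exhaustiveness queries, for arbitrary circuits;
- the number of zeros that satisfy a given circuit, or a random such zero;
- any Fourier coefficient of $f$, exactly.

A prime implicant containing a given positive point is found with $n$ UAV queries. A point nearest to $x$ with the opposite label is found by scanning the zeros and their neighbors. More generally, $Z(f)$ can be turned into a decision tree for $f$ with at most $n\|Z(f)\|+1$ leaves. Hence *every query type that can be answered in polynomial time from a decision tree for the target is tabular*.

Some restriction on the teacher is needed, since an unrestricted one could dictate a shortest formula for the target. Similarly, superset queries with circuits can decide satisfiability, and an NP oracle together with equivalence queries suffices to learn circuits [9].

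We will work with a model that subsumes all tabular teachers.

**Definition 6.** $\mathcal C$ is *learnable from tables* if it is learnable as in Definition 3 with the following changes. The algorithm also receives $Z(f)$ and may run in time $\mathrm{poly}(n,m,s,1/\varepsilon,\|Z(f)\|)$. For some constant $0<\delta\le1$, its output has at most
$$\mathrm{poly}(n,m,s,1/\varepsilon)\,(\|Z(f)\|+1)^{1-\delta}$$
bits.

**Proposition 7.** *The following statements hold under samplable and under definable distributions.*

(i) *A class that is learnable with a tabular teacher is learnable from tables.*

(ii) *Let $P$ be a tabular protocol. If $\mathcal C$ is exactly learnable under $P\cup EQ$ or $P\cup EQ_{uav}$ in time $\mathrm{poly}(n,m)$, with success probability $3/4$, then it is learnable with a tabular teacher.*

**Proof.** For (i), run the learner and compute the answers from the table. The output is no longer than the learner's own running time.

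For (ii) we use the simulation of [1]. Let $t$ be the time bound, and pass the queries of $P$ to its tabular teacher. For an equivalence query $h$, draw $\lceil\varepsilon^{-1}\ln(12t)\rceil$ examples. If $h$ errs on one of them, return that example, which is an admissible answer under both $EQ$ and $EQ_{uav}$. Otherwise stop and output $h$. The probability of stopping in this way with a hypothesis of error above $\varepsilon$ is at most $1/12$. □

## 3. Unique proofs from quadratic residuosity

Let $\lambda$ be a security parameter. We call a quantity *tiny* if it is at most $\mathrm{poly}(\lambda)2^{-\lambda}$. Uniform choices from finite ranges are made with a bounded number of coins, at the cost of a tiny error.

A *modulus* is a product $M=pq$ of primes $p\equiv3$ and $q\equiv7\pmod 8$, both below $2^\lambda$. In a *random modulus*, $p$ and $q$ are uniformly chosen $\lambda$-bit primes of this form. Let $J_M$ be the group of units with Jacobi symbol $1$. For $a\in J_M$ put $\chi(a)=0$ if $a$ is a square and $\chi(a)=1$ otherwise. We use the following elementary facts.

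- The map $\chi:J_M\to GF(2)$ is a homomorphism, $-1\in J_M$, and $\chi(-1)=1$.
- The Jacobi symbol of $2$ is $-1$. Jacobi symbols are computable in polynomial time without the factors of $M$.
- A square in $J_M$ has exactly two roots $\pm r$ in $J_M$. We call the one below $M/2$ *canonical*. Given $p$ and $q$, both $\chi$ and canonical roots are computable in polynomial time.

The *quadratic residuosity problem* [18] is to distinguish $(M,\xi)$ with $\xi$ uniform in $\chi^{-1}(0)$ from $(M,\xi)$ with $\xi$ uniform in $\chi^{-1}(1)$, for a random modulus $M$. We consider two assumptions.

**(QR)** Circuits of polynomial size have advantage $\lambda^{-\omega(1)}$.

**(QR⁺)** For some $0<\gamma\le1$ and all large $\lambda$, circuits of size $2^{\lambda^\gamma}$ have advantage at most $2^{-\lambda^\gamma}$.

Both follow from their usual versions for Blum integers, of which our moduli form a recognizable constant fraction. Each assumption yields a polynomial-time pseudorandom generator $G$, with seed length $\lambda$ and any prescribed polynomial output length, that has the same type of security, possibly with a smaller $\gamma$ [6,16]. We write $\eta(\lambda,T)$ for the largest advantage of a circuit of size $T$ against either quadratic residuosity or $G$. Under (QR⁺) we choose $\gamma$ to serve for both.

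**Lemma 8.** *For each modulus $M$ there is a map $\rho_M$ from blocks of $3\lambda+1$ bits to $J_M$, computable in polynomial time from $M$, with the following properties.*

(i) *For a uniform block $B$, the bit $\chi(\rho_M(B))$ is unbiased.*

(ii) *Given $M$ and $a\in J_M$, one can sample in polynomial time a block $B$ with $\rho_M(B)=a$. If $a$ is uniform and the factors of $M$ have $\lambda$ bits, then $B$ has tiny statistical distance from uniform.*

**Proof.** Read a block as a bit $\beta$ and an integer $c<2^{3\lambda}$, and let $u=c\bmod M$. If $u$ is not a unit, replace it by $1$. If its Jacobi symbol is $-1$, replace it by $2u$. Output $(-1)^\beta u$. The sign gives (i).

For (ii), choose random bits $\beta,\beta'$, put $u=(-1)^\beta2^{-\beta'}a$, and choose $c\equiv u\pmod M$ at random below $2^{3\lambda}$. This block is mapped to $a$. If $a$ is uniform, then $u$ is a uniform unit independent of $\beta$. The residue of a uniform $c$ is within $O(2^{-\lambda})$ of a uniform unit, and the claim follows. □

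A *key* is a tuple $K=(M,a_1,\dots,a_k)$ with all $a_j\in J_M$. Its *content* is $w=(\chi(a_1),\dots,\chi(a_k))$. A *fresh key* with content $w$ consists of a random modulus and the elements $a_j=(-1)^{w_j}r_j^2$ for random units $r_j$.

We fix a polynomial-time algorithm that generates fresh keys and their factorizations, up to a tiny error. If its search for primes or for a unit fails, it uses $M=21$ or $r_j=1$, respectively. Thus *every* choice of its coins gives a valid key with content $w$.

Fix a NAND circuit $\Gamma(w,y)$ of size $\mathrm{poly}(\lambda)$. We describe how to prove that $\Gamma(w,y)=1$, where $y$ is a public *statement* and $w$ is the content of a key $K$.

Let $\Phi(w,y,g)$ be the usual 3-CNF expressing that $g$ lists the gate values of $\Gamma$ and that the output is $1$. By repeating literals we give every clause exactly three. If $\Gamma(w,y)=1$, then exactly one $g$ satisfies $\Phi$. Otherwise none does.

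A *reference string* $R$ has one block for each gate and $3\lambda$ blocks for each clause. Applying $\rho_M$ to the blocks extends $a_1,\dots,a_k$ to a longer sequence $(a_j)$ in $J_M$. We call $t_j=\chi(a_j)$ the *hidden bits*. They consist of

- the content $w$;
- a vector $e$ with one bit for each gate;
- a $3\times\lambda$ matrix $U_\varphi$ over $GF(2)$ for each clause $\varphi$.

We say that $R$ is *good* for $K$ if every $U_\varphi$ has rank $3$. By Lemma 8(i), for each fixed key and uniform $R$, a given $U_\varphi$ has smaller rank with probability at most $7\cdot2^{-\lambda}$. So $R$ is good except with tiny probability.

A *certificate* for an equation $\sum_{j\in S}t_j=c$ over $GF(2)$ is the canonical root of $(-1)^c\prod_{j\in S}a_j$. A true equation has exactly one certificate and a false equation has none. Certificates can be checked without the factors of $M$.

A *proof* of $y$ has three parts.

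1. A vector $\bar g$, representing the gate values $g=\bar g+e$. Let $v_\varphi\in GF(2)^3$ list the values of the literals of $\varphi$ under $(w,y,g)$, and put $A_\varphi=(v_\varphi\mid U_\varphi)$. Every entry of $A_\varphi$ is a publicly known affine function of the hidden bits.
2. For each clause, a $3\times(\lambda+1)$ matrix $E_\varphi$ in reduced row echelon form with three pivots, one of them in the first column. Let $A'_\varphi$ be the $3\times3$ submatrix of $A_\varphi$ in these pivot columns.
3. For each clause, a certificate for every entry of the equation $A_\varphi=A'_\varphi E_\varphi$.

The equations in part 3 are affine in the hidden bits, with coefficients determined by $y$, $\bar g$ and the $E_\varphi$. The verifier checks the format and all certificates. All objects have unique binary encodings of fixed length.

**Lemma 9.** *Let $R$ be good for a key with content $w$. If $\Gamma(w,y)=0$, then no proof of $y$ is accepted. If $\Gamma(w,y)=1$, then exactly one proof is accepted, and it can be computed in polynomial time from the factors of $M$.*

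**Proof.** Suppose that a proof is accepted. Then $A_\varphi=A'_\varphi E_\varphi$ for every clause. Since $A_\varphi$ has rank $3$, the matrix $A'_\varphi$ is invertible. Its first column $v_\varphi$ is therefore nonzero. Hence $\bar g+e$ satisfies $\Phi$, which implies $\Gamma(w,y)=1$ and determines $\bar g$. Next, $E_\varphi=(A'_\varphi)^{-1}A_\varphi$ must be the reduced row echelon form of $A_\varphi$. The certificates are then determined too.

Conversely, suppose that $\Gamma(w,y)=1$. Use the true gate values and the reduced row echelon forms of the resulting matrices $A_\varphi$. Their first columns are pivot columns because $v_\varphi\ne0$, and all equations in part 3 hold. The factors of $M$ give the hidden bits and the certificates. □

We call this *the* proof of $y$. If $R$ is not good, we let the proof be a fixed dummy string. The next lemma shows that a key and a proof together do not reveal which content was used.

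**Lemma 10.** *Let $\Gamma(w^0,y)=\Gamma(w^1,y)=1$. For $i\in\{0,1\}$ let $X_i=(R,K,\pi)$, where $R$ is uniform, $K$ is an independent fresh key with content $w^i$, and $\pi$ is the proof of $y$. A circuit of size $T$ distinguishes $X_0$ from $X_1$ with advantage at most $\eta(\lambda,T+\mathrm{poly}(\lambda))$ plus a tiny term.*

**Proof.** We first couple the hidden bits of the two experiments. Let $g^i$ and $v^i_\varphi$ be the gate values and clause vectors for $w^i$. Since $v^0_\varphi$ and $v^1_\varphi$ are nonzero, there is an invertible matrix $H_\varphi$ with $H_\varphi v^0_\varphi=v^1_\varphi$. Choose $\bar g$ and all $U^0_\varphi$ uniformly, and put
$$e^i=\bar g+g^i,\qquad U^1_\varphi=H_\varphi U^0_\varphi,\qquad t^i=\big(w^i,e^i,(U^i_\varphi)_\varphi\big).$$
For each $i$, the part of $t^i$ after $w^i$ is uniform. The rank conditions hold for $t^0$ if and only if they hold for $t^1$. Moreover $A^1_\varphi=H_\varphi A^0_\varphi$, so these matrices have the same reduced row echelon form. When the rank conditions hold, parts 1 and 2 of the proof thus coincide, and every equation in part 3 is true for both $t^0$ and $t^1$.

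Now let $(M,\xi)$ be an instance of quadratic residuosity. Let $\tau_j\in\{0,1\}$ be $t^0_j+t^1_j$ modulo $2$. Choose independent uniform $r_j\in J_M$, which Lemma 8 permits up to a tiny error, and set
$$a_j=(-1)^{t^0_j}\,\xi^{\tau_j}\,r_j^2 .$$
If $\chi(\xi)=i$, then, given the coupling, the $a_j$ are independent and uniform subject to $\chi(a_j)=t^i_j$. The first $k$ of them therefore form a fresh key with content $w^i$. The others are uniform in $J_M$ and independent of the key, and Lemma 8(ii) turns them into a reference string.

If the rank conditions fail, output the dummy proof. Otherwise consider an equation $\sum_{j\in S}t_j=c$ of part 3. It holds for $t^0$ and $t^1$, so the integer $\sum_{j\in S}\tau_j$ is even, say $2l$, and
$$(-1)^c\prod_{j\in S}a_j=\Big(\xi^{\,l}\prod_{j\in S}r_j\Big)^2 .$$
The element in parentheses lies in $J_M$, so it or its negative is the certificate. We obtain an accepted proof without factoring $M$, and by Lemma 9 it is the proof of $y$.

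Thus an instance with $\chi(\xi)=i$ is mapped in polynomial time to a triple at tiny distance from $X_i$. □

## 4. Formulas whose solutions look like a random sample

Let $n\le\lambda$, let $\Delta$ be a sampler of size at most $\lambda$, and let $1\le d\le\lambda/2$. In this section all polynomial bounds are independent of $n$, $\Delta$ and $d$.

We place a key $K_u$ at each node $u\in\{0,1\}^{\le d}$ of a binary tree. Contents have the form $(\mu,\Delta',\sigma)$, where $\mu$ is a bit, $\Delta'$ is the description of a sampler of size at most $\lambda$, and $\sigma\in\{0,1\}^\lambda$ is a seed. A pair $(\Delta',\sigma)$ determines two statements, padded to the same length.

- Split $G(\sigma)$ into two seeds $\sigma_0,\sigma_1$ and two coin strings for the key generator. Use the $i$th coin string to generate a key $K^{(i)}$ with content $(0,\Delta',\sigma_i)$. The *inner statement* is $(0,K^{(0)},K^{(1)})$.
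- Let $x\in\{0,1\}^n\cup\{\bot\}$ be the output of $\Delta'$ on a prefix of $G(\sigma)$. The *leaf statement* is $(1,x)$.

We apply Section 3 to the circuit defined by
$$\Gamma\big((\mu,\Delta',\sigma),y\big)=1\iff \mu=1\ \text{ or }\ y\text{ is one of the two statements determined by }(\Delta',\sigma).$$
It evaluates $\Delta'$ with a universal circuit, so it has size $\mathrm{poly}(\lambda)$ and does not depend on $\Delta$. The definition is not circular, since $\Gamma$ computes keys but never handles proofs or reference strings.

In the *real tree*, the root has a fresh key with content $(0,\Delta,\sigma)$ for a uniform $\sigma$. The children of an inner node receive the two keys in its inner statement. A leaf $v$ receives the value $x_v$ in its leaf statement.

In the *ideal tree*, all nodes have independent fresh keys with the content $w^\circ=(1,0,\dots,0)$. The values $x_v$ at the leaves are independent outputs of $\Delta$ on uniform inputs.

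In both trees, let $y_u=(0,K_{u0},K_{u1})$ for an inner node and $y_v=(1,x_v)$ for a leaf. Choose a single independent uniform reference string $R$, and let $\pi_u$ be the proof of $y_u$ under $K_u$ and $R$. The *public part* of a tree consists of $R$ and all triples $(K_u,y_u,\pi_u)$. A leaf $v$ is *live* if $x_v\ne\bot$.

Let $V$ be the following circuit, in which $R$ and the root key are hard-wired. Its input consists of $x\in\{0,1\}^n$, a leaf $v$, and a statement and a proof for each of the $d+1$ nodes on the path to $v$. It accepts if

- the first $d$ statements are of inner type and the last one is $(1,x)$, and
- every proof is accepted, where the key of each non-root node is read from the preceding statement according to the corresponding bit of $v$.

Let $\Psi$ be the 3-CNF, in the inputs and gate values of $V$, expressing that $V$ is evaluated correctly and accepts. It has $n^*\le\mathrm{poly}(\lambda)$ variables, the first $n$ of which hold $x$. The *record* $z_v$ of a live leaf is the input $(x_v,v,(y_u,\pi_u)_{u\preceq v})$ followed by the gate values of $V$ on this input.

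**Lemma 11.** *With probability at least $1-\mathrm{poly}(\lambda)2^{-\lambda/2}$ over the real tree, the solutions of $\Psi$ are exactly the records of the live leaves. If a real tree has a live leaf, then the uniform distribution on its records is $\mathrm{poly}(\lambda)$-definable. It is $\mathrm{poly}(\lambda)$-samplable if $\Delta$ never outputs $\bot$.*

**Proof.** There are fewer than $2^{d+1}$ keys, and they are independent of $R$. So $R$ is good for all of them with the stated probability. In this case every record satisfies $\Psi$.

Conversely, consider an input accepted by $V$ and follow its path from the root. Suppose that $V$ uses the true key $K_u$ at node $u$, as it does at the root. The content of $K_u$ has $\mu=0$. By Lemma 9 and the type check, the statement at $u$ is $y_u$ and its proof is $\pi_u$. Hence $V$ also uses the true key at the next node. At the leaf we obtain $x=x_v$. The gate values are determined by the input, so the solution is $z_v$.

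For the last two assertions, hard-wire $R$, the root key, its factors and its content into a circuit. On input $v\in\{0,1\}^d$, this circuit derives the keys and factorizations along the path to $v$. It outputs $z_v$ if $v$ is live, and $\bot$ otherwise. □

In the ideal tree the keys can prove any statement, so $\Psi$ has many solutions besides the records. Nevertheless the two trees look alike, even to an observer who sees all their proofs.

**Theorem 12.** *A circuit of size $T$ distinguishes the public parts of the real and the ideal tree with advantage at most*
$$2^{d+2}\Big(\eta\big(\lambda,\,T+2^d\mathrm{poly}(\lambda)\big)+\mathrm{poly}(\lambda)2^{-\lambda}\Big).$$

**Proof.** Let $I$ be a set of nodes closed under taking ancestors. Its *frontier* consists of the nodes outside $I$ all of whose proper ancestors are in $I$. We define a hybrid tree for $I$.

Nodes in $I$ have independent fresh keys with content $w^\circ$, and leaves in $I$ have independent outputs of $\Delta$. Each frontier node $u$ has a fresh key with content $(0,\Delta,\sigma_u)$ for an independent uniform seed, and its subtree is derived as in the real tree. Statements and proofs are formed as before. The empty set gives the real tree, and the set of all nodes gives the ideal tree. We add a frontier node $u$ to $I$ in two steps.

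First, change the content of $K_u$ to $w^\circ$, while still deriving $y_u$ and the subtree of $u$ from $\sigma_u$. Fix all random choices except $R$ and the coins for $K_u$. Then $y_u$ is fixed, and $\Gamma$ accepts it with both contents. Given $(R,K_u,\pi_u)$, a circuit of size $2^d\mathrm{poly}(\lambda)$ can complete the public part, because it knows the factors of every other key. The only statement that depends on $K_u$ is that of the parent of $u$, if there is one. The parent has content $w^\circ$ and can prove any statement. Lemma 10 therefore bounds the advantage for this step.

After the first step, $\sigma_u$ is used only through $G(\sigma_u)$. Second, replace this string by a uniform one. The rest of the tree can be generated from the string by a circuit of size $2^d\mathrm{poly}(\lambda)$, so the security of $G$ bounds the advantage. If $u$ is an inner node, its children now have independent fresh keys with independent seeds. If $u$ is a leaf, $x_u$ is now an independent output of $\Delta$. This is the hybrid for $I\cup\{u\}$.

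There are fewer than $2^{d+2}$ steps in total. □

## 5. Learning without queries

We can now prove the main result.

**Theorem 13.** *Let $\mathcal C$ be a closed concept class. If* (QR) *holds, then the following statements are equivalent under samplable distributions. If* (QR⁺) *holds, they are also equivalent under definable distributions.*

(a) *$\mathcal C$ is learnable from random examples alone.*

(b) *$\mathcal C$ is learnable with UAV membership queries.*

(c) *$\mathcal C$ is learnable with some tabular teacher.*

(d) *$\mathcal C$ is learnable from tables.*

**Proof.** Clearly (a) implies (b). Example 5 and Proposition 7 give the next two implications. To show that (d) implies (a), let $L$ learn $\mathcal C$ from tables. We enforce its bounds on time and output length on all inputs, and we read a malformed output as the constant $0$.

We are given $n,m,s,\varepsilon$ and examples of an unknown $f\in C_{n,m}$. Their distribution $D$ is defined by an unknown sampler $\Delta$ of size at most $s$. Let $\lambda$ be the least integer that is at least $n$, $m$, $s$, $1/\varepsilon$ and a sufficiently large constant $\lambda_0$. In the definable case we also require $\lambda\ge s^{2/\gamma}$. Below, $o(1)$ refers to growing $\lambda$. It is uniform in $f$ and $\Delta$, since the assumptions concern circuits.

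By closure and Lemma 11 there are bounds $m^*,s^*\le\mathrm{poly}(\lambda)$, independent of $d$, such that
$$f^*(z)=f(z_1,\dots,z_n)\vee\neg\Psi(z)$$
belongs to $C_{n^*,m^*}$ and the sampler of Lemma 11 has size at most $s^*$. We always call $L$ with the parameters $n^*,m^*,s^*,\varepsilon$.

There is a constant $b$ such that, for every $N\geq 1$, the output of $L$ on a list of at most $3N$ entries has at most $\ell=\lambda^bN^{1-\delta}$ bits. Let $N$ be the least power of two with $N^\delta\ge\lambda^{b+3}$. Then $N\le\mathrm{poly}(\lambda)$ and
$$\varepsilon^2N\ge\lambda\ell. \tag{1}$$

For integers $d\le\lambda/2$ and $N/2\le N'\le\min(3N,2^d)$, a *trial* proceeds as follows.

1. Choose a uniform $R$ and a uniform set $Y$ of $N'$ leaves at depth $d$. Generate fresh keys with content $w^\circ$ for all nodes on the paths to $Y$ and for their siblings. Let $W$ denote these choices, including the factorizations. For $v\in Y$ and $x\in\{0,1\}^n$, let $z_v(x)$ be the record that $v$ has when $x_v=x$. It can be computed in polynomial time from $W$, $v$ and $x$.
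2. Draw independent examples $(x_v,f(x_v))$ for $v\in Y$. Run $L$ on the ordered list of all $z_v(x_v)$ with $f(x_v)=0$. Whenever $L$ requests an example, return $(z_v(x_v),f(x_v))$ for a uniform $v\in Y$. Let $h$ be its output.
3. Choose a uniform $v\in Y$ and output a circuit for $x\mapsto h(z_v(x))$.

A trial takes time $\mathrm{poly}(\lambda)$. It uses neither queries nor $\Delta$. We say that it *fits* if $h(z_v(x_v))\neq f(x_v)$ for at most $\varepsilon N'$ leaves $v\in Y$.

**Claim 1.** For some admissible pair $(d,N')$, the trial fits with probability at least $3/5$.

**Proof of Claim 1.** Let $\theta\ge2^{-s}$ be the probability that $\Delta$ does not output $\bot$. Choose $d$ with $N\le2^d\theta<2N$. In the samplable case $2^d=N\le\mathrm{poly}(\lambda)$. In the definable case $d\le s+\log N\le\lambda^{\gamma/2}+O(\log\lambda)$. In both cases $d\le\lambda/2$, and Theorem 12 shows that circuits of size $2^{O(d)}\mathrm{poly}(\lambda)$ distinguish the two trees with advantage $o(1)$.

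In the ideal tree the number of live leaves is binomial with mean in $[N,2N)$. By Chebyshev's inequality it lies in $[N/2,3N]$ with probability at least $1-8/N$. This event can be checked from the public part, so it has probability $1-o(1)$ in the real tree as well.

Consider the following randomized test on the public part of a tree, with a circuit for $f$ hard-wired. The test rejects if the number of live leaves is outside $[N/2,3N]$. Otherwise it forms their records, labels $z_v$ by $f(x_v)$, and runs $L$ on them as in step 2. It accepts if the hypothesis errs on at most an $\varepsilon$-fraction of the records. The test has size $2^{O(d)}\mathrm{poly}(\lambda)$.

With probability $1-o(1)$, a real tree passes the first check and its records are exactly the solutions of $\Psi$. For such a tree, the list given to $L$ is precisely $Z(f^*)$. The examples are labeled by $f^*$, and their distribution is $s^*$-samplable or $s^*$-definable, as required. Hence the test accepts the real tree with probability at least $2/3-o(1)$. The same bound then holds for the ideal tree.

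By averaging, there is an $N'\in[N/2,3N]$ such that this bound holds for the ideal tree conditioned on having $N'$ live leaves. Under this condition the live leaves form a uniform set of size $N'$. Their values are independent draws from $D$, independent also of this set, of the keys and of $R$. Their records are therefore distributed as in a trial. □

**Claim 2.** For this pair, the output of the trial has error at most $4\varepsilon$ with probability at least $1/4$.

**Proof of Claim 2.** We use Occam's argument [8]. Fix $W$, and for a circuit $h$ put
$$\mathrm{err}(h)=\frac1{N'}\sum_{v\in Y}\Pr_{x\sim D}\big[h(z_v(x))\ne f(x)\big].$$
The examples are independent of $W$ and of each other. So for fixed $h$ the events $h(z_v(x_v))\ne f(x_v)$, $v\in Y$, are independent. If $\mathrm{err}(h)>2\varepsilon$, then by Hoeffding's inequality and (1), the probability that at most $\varepsilon N'$ of them occur is at most
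$$e^{-2\varepsilon^2N'}\le e^{-\lambda\ell}.$$
There are at most $2^{\ell+1}$ possible outputs of $L$. Hence the probability that the trial fits while $\mathrm{err}(h)>2\varepsilon$ is $o(1)$.

By Claim 1, we have $\mathrm{err}(h)\le2\varepsilon$ with probability at least $1/2$. In that case Markov's inequality shows that at least half of the choices in step 3 give error at most $4\varepsilon$. □

The learner runs ten trials for each of the polynomially many admissible pairs $(d,N')$. Except with probability $(3/4)^{10}<1/10$, some output has error at most $4\varepsilon$. On a fresh sample of polynomial size, it estimates the errors of all outputs to within $\varepsilon$, with failure probability at most $1/10$, and returns the output with the smallest estimate. This has error at most $6\varepsilon$ with probability at least $4/5$. Replacing $\varepsilon$ by $\varepsilon/6$ proves (a). □

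By complementation, the theorem also applies to CNF formulas and to intersections of halfspaces. In these cases the table lists the ones of the target.

## 6. Consequences for exact learning of DNF formulas

We return to the question left open in [3]. Proposition 7, Theorem 13 and Examples 2 and 5 give the following.

**Corollary 14.** *Suppose that $m\text{-DNF}_n$ is exactly learnable in time $\mathrm{poly}(n,m)$, with arbitrary circuits as hypotheses, under $MEQ_{uav}$ or under $P\cup EQ$ for any tabular protocol $P$.*

(i) *If* (QR) *holds, then DNF formulas are learnable from random examples alone under samplable distributions.*

(ii) *If* (QR⁺) *holds, then they are learnable from random examples alone under definable distributions.*

In particular, under (QR), an efficient UAV learner would give polynomial-time algorithms for learning DNF formulas, decision trees and $(\log n)$-juntas from uniform random examples. No such algorithm is known for any of these classes. For DNF formulas, statistical query algorithms are excluded by the $n^{\Omega(\log m)}$ lower bound in [3, Theorem 37].

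Conversely, under (QR), every hardness result for learning DNF under samplable distributions extends to all the protocols in Corollary 14. For example, Vardi [20] proves that polynomial-size decision trees are not learnable in polynomial time if, for some rational $\beta\in(1/2,1)$, learning with errors in dimension $k$, with the parameters specified there, has no $2^{O(k^\beta)}$-time distinguisher. His examples are encryptions of a random bit under a fixed public key, passed through a feature map computable in time polynomial in the number of variables. Their distribution is samplable. So his assumption and (QR) together exclude every learner in Corollary 14.

The theorem also has a consequence for a worst-case problem that involves no teacher.

**Corollary 15.** *Assume* (QR). *Suppose that a randomized polynomial-time algorithm, given $1^n$, $1^m$ and the list $Z$ of all solutions of an $m$-clause CNF on $n$ variables, outputs with probability at least $2/3$ a circuit that accepts exactly $Z$ and has description length at most $\mathrm{poly}(n,m)(\|Z\|+1)^{1-\delta}$, for a fixed $0<\delta\le1$. Then DNF formulas are learnable from random examples alone under samplable distributions.*

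**Proof.** The table of an $m$-term DNF is the solution list of an $m$-clause CNF. Negating the output circuit gives an algorithm that learns DNF from tables, and Theorem 13 applies. □

For $\delta=0$ the task is trivial, so any polynomial saving over writing down the list would yield a learning algorithm. This may be compared with [11], where algorithms that recognize the full truth tables of small circuits yield learners that use membership queries and work under the uniform distribution.

We have not obtained a distribution-free version of Theorem 13. The real tree has a short description, and our argument needs the distribution it imitates to have one too. For the same reason we have not shown that an exact UAV learner yields an exact learner with ordinary queries. Under (QR⁺), however, these two models can differ for polynomial-time learning of DNF only if DNF formulas are already learnable without queries under all definable distributions.
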